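# PECAN: Two Online Passes Place Spline Knots as Well as Any Offline Method

Claude

*Autonomous unpublished manuscript*

## Abstract

AKORN (Madhow, Baby & Wang, 2025) selects the knots of a regression spline by running an online rule over the data once in each direction. We ask what it costs to commit to knots online, and how much of that cost the reversed pass recovers. For degree-$k$ splines with $s$ unknown knots, the minimax risk with one pass is asymptotic to $2\sigma^2 s\log(n/s)$. Adding a backward pass, which never communicates with the forward one, divides this risk by exactly $k+2$ when $s\to\infty$. No offline estimator does better. Both values are attained by PECAN (Passes from Each end with ChAined wiNdows), which does not know $s$ and runs in $O(n\log^3 n)$ time. The proof rests on a sandwich theorem for splines with at most $k+1$ knots.

## 1. Introduction

A rule that reads data from left to right can place a knot only after the evidence for it has accumulated, so its knots arrive late. Consider observations

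$$y_i=\theta_i+\sigma\epsilon_i,\qquad i=1,\dots,n,$$

with independent standard Gaussian noise. Madhow, Baby & Wang (2025) show that late knots are good enough for the optimal rate over $TV_1$, up to logarithms. Their algorithm, AKORN, pools the knots of a forward pass and a backward pass, adds the crossover points of two preliminary fits, and returns a least-squares linear spline.

In their analysis, the second pass serves to glue discontinuous fits into a continuous one. Doubling every forward knot would also do this, so their rate bound does not explain what the second pass contributes.

Is there a statistical reason to read the data in both directions? We show that there is, and we measure it. Let $\theta$ be a degree-$k$ spline with $s$ knots, with no condition on their spacing or strength, and suppose $\log(n/s)\gg\log\log n$.

1. **One pass costs $2\sigma^2\log(n/s)$ per knot.** This holds even if the pass may spend $s\log n$ knots and the coefficients are fitted afterwards from all the data.

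2. **Two opposite passes cost $\frac{2}{k+2}\sigma^2\log(n/s)$ per knot**, when $s\to\infty$ or $k+2$ divides $s$. This equals the cost for unrestricted estimators. The backward pass is therefore worth a factor of 3 for linear splines and 5 for cubic splines.

3. **Extra knots and look-ahead are poor substitutes.** To match two passes, a single pass with $sB$ knots and look-ahead $D$ needs $BD\ge (n/s)^{(k+1)/(k+2)-o(1)}$.

4. **A near-linear-time algorithm attains both constants.** It also attains the $TV_k$ rate up to logarithms for every $k$. AKORN covers $k=1$ in quadratic time.

### 1.1. Key Techniques and Other Contributions

1. We prove that a spline with at most $k+1$ knots is within $|p_+-p_-|/2$ of a single polynomial at every point, where $p_\pm$ are its two end pieces. This is a counterpart to Lemma 7.4 of Madhow et al., which places a linear spline between two piecewise linear functions.

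2. We deduce a deterministic bound on the error left after two partitions are overlaid. Up to lower-order terms, a group of $j\le k+1$ true knots keeps at most a fraction $j/(k+2)$ of the average error of the two partitions.

3. We test residuals on *chains* of windows and charge each window for its position relative to the previous one. Features nested at different scales then pay for their common location only once.

## 2. Related Work

The use of two online passes for spline knots is taken from Madhow et al. (2025), whose restart rule builds on Baby et al. (2023). Running a change detector in both directions is an older heuristic in speech segmentation (André-Obrecht, 1988). We know of no earlier minimax comparison of one pass with two.

For offline estimation, Gao et al. (2020) and Shen et al. (2020) determine the minimax rates for step functions and splines up to constants. Shen et al. show, under a mild spacing condition, that the rate changes from $\log\log n$ to $s\log(en/s)$ at $s=k+2$ knots. This is the number needed to build a B-spline, and the same count produces our factor. Fast rates for trend filtering require tuning and well-separated knots (Guntuboyina et al., 2020).

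Our lower bound adapts the change-of-measure argument for detection delay (Lorden, 1971; Lai, 1998). A logarithmic cost per change also appears in universal coding (Merhav, 1993). For online tracking of step functions, Gafni et al. (2026) prove a lower bound of order $\sigma^2s\log(n/s)$ and, for bounded signals, an upper bound of order $\sigma^2s\log n$. Those works charge for predictions, whereas we constrain only the knots.

Our test borrows multiscale residual checks from Davies & Kovac (2001), scale-dependent thresholds from Dümbgen & Spokoiny (2001) and Frick et al. (2014), and sparse interval systems from Rivera & Walther (2013).

## 3. Problem Setup

Fix $k\ge0$, and let $\mathcal P$ be the polynomials of degree at most $k$. For $1\le s<n$, let $\Theta_s$ consist of the vectors

$$\theta_i=p(i)+\sum_{\tau\in T}a_\tau(i-\tau)_+^k,\qquad p\in\mathcal P,\quad T\subset\{1,\dots,n-1\},\quad |T|\le s.$$

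Here $(x)_+^0=\mathbf 1\{x>0\}$. We call the points of $T$ *true knots*.

A set of *cuts* $K\subset\{1,\dots,n-1\}$ divides the data into *cells*, with the cut $t$ separating $t$ from $t+1$. Let $F(K)$ be the vectors that agree with a member of $\mathcal P$ on each cell.

**Definition 3.1.** A random set $K$ is *online with lag $D$* if each event $\{t\in K\}$ is determined by $y_1,\dots,y_{t+D}$ and independent randomization. A *one-pass estimator* is any $\hat\theta\in F(K)$ with $K$ online. A *two-pass estimator* is any $\hat\theta\in F(K)$ with $K=K_f\cup K_b$, where $K_f$ is online and $K_b$ is online for the reversed data. In both cases $\hat\theta$ may depend on all of $y$. The default lag is 1.

AKORN's `FindKnots` is online in this sense.

*Remark 3.2.* Cuts and spline knots are interchangeable here. A spline with real knots lies in $F(K)$, where $K$ collects their integer parts. Conversely, $F(K)$ is exactly the space of evaluations of splines with $k+1$ fixed simple knots in $[t,t+1)$ for each $t\in K$. So our lower bounds cover splines, and our estimators are least-squares regression splines.

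### 3.1. Additional Assumptions

The design is equally spaced and $\sigma$ is known. Constants $C$ depend only on $k$, and $n\ge n_0(k)$ throughout. In the proofs, $\sigma=1$.

### 3.2. Additional Notation

Put $L=\log(n/s)$ and $h=\lceil\log_2n\rceil$. The interval $I=(l,l']$ is the set $\{l+1,\dots,l'\}$. Its *ends* are $l$ and $l'$, and $\tau$ is *inside* it if $l<\tau<l'$. Distances to $I$ are distances to the segment $[l,l']$. If no true knot is inside $I$, then $\theta$ is a polynomial on $I$.

We write $\|\cdot\|_I$ for the Euclidean norm on $I$ and $P_I$ for the projection onto polynomials on $I$. Equivalence of norms on $\mathcal P$ gives two standard bounds for $p\in\mathcal P$.

- **(P1)** For $x\in I$, we have $p(x)^2\le C\|p\|_I^2/|I|$.
- **(P2)** If $|I|\ge k+1$, the same holds for all real $x$ within distance $C'|I|$ of $I$, with $C$ depending also on $C'$.

## 4. PECAN

### 4.1. A Single Pass

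A *window* is an interval $(2^iu,2^iv]\subset(0,n]$ with integers $i\ge0$ and $0<v-u\le h$. A *chain from $a$* is a sequence of disjoint windows $W_1,\dots,W_m\subset(a,n]$, ordered from left to right. Let $g_j$ be the gap between $W_{j-1}$ and $W_j$, with $g_1$ measured from $a$. A vector $r$ *violates the chain at level $\lambda$* if

$$\sum_{j=1}^m\|P_{W_j}r\|^2>\sigma^2\sum_{j=1}^m\Big(2\Big\lceil\log\Big(1+\frac{g_j}{|W_j|}\Big)\Big\rceil+\lambda\Big).$$

Set $\lambda=\kappa\log h$, where $\kappa$ is a sufficiently large constant depending only on $k$.

**Algorithm 1.** Start with $a=0$ and $K=\emptyset$. For $t=1,\dots,n$:

1. *Refresh.* If $t-a\le k+1$, or if $t$ is divisible by a power of two that is at least $(t-a)/4$, let $p$ be a least-squares polynomial for $y$ on $(a,t]$. Otherwise keep $p$.
2. *Alarm.* If $y-p$ violates, at level $\lambda$, some chain from $a$ contained in $(a,t]$, add $t-1$ and $t$ to $K$ and set $a=t$.

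Return $K\setminus\{n\}$. We call the stretch from a restart to the next alarm, or to $n$, a *run*.

### 4.2. Two Passes

Apply Algorithm 1 to the data and to the reversed data, obtaining $K_f$ and $K_b$. Define

$$\hat\theta^{(1)}=P_{F(K_f)}\,y,\qquad \hat\theta^{(2)}=P_{F(K_f\cup K_b)}\,y.$$

PECAN is $\hat\theta^{(2)}$. It uses no crossover points and no pruning.

### 4.3. Computational Complexity

For each right end, store the largest margin of violation (possibly negative) among chains ending there, and store 0 at $a$. The rounded logarithm takes $O(h)$ values, so appending a window takes $O(h)$ range-maximum queries of cost $O(h)$ each. Projections come from prefix sums in constant time.

A run of length $N$ contains $O(Nh)$ windows. The table is rebuilt at each refresh, which happens $O(1)$ times per doubling of $t-a$. The total is $O(n\log^3n)$ arithmetic operations.

## 5. Theoretical Results

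We start with the price of committing to knots online.

**Theorem 5.1** (Lower bounds). *Let $s,B,D\ge1$ depend on $n$, with $L':=\log(n/(sBD))\to\infty$. Every one-pass estimator with lag $D$ and $\sup_{\Theta_s}\mathbb E|K|\le sB$ satisfies*

$$\sup_{\theta\in\Theta_s}\mathbb E\|\hat\theta-\theta\|^2\ge(2-o(1))\,\sigma^2sL'.$$

*If $k=0$, every two-pass estimator with this lag and budget has maximum risk at least $(1-o(1))\sigma^2sL'$.*

Our main theorem gives the matching upper bounds.

**Theorem 5.2** (Risk of PECAN). *For every $s$ and every $\theta\in\Theta_s$, we have $\mathbb E|K_f|\le4s$, $\mathbb E|K_b|\le4s$, and*

$$\mathbb E\|\hat\theta^{(1)}-\theta\|^2\le\sigma^2s\,(2L+C\Gamma),\qquad \mathbb E\|\hat\theta^{(2)}-\theta\|^2\le\sigma^2s\Big(\frac{2L}{k+2}+C\Gamma\Big),$$

*where $\Gamma=\sqrt{L\log\log n}+\log\log n$.*

Let $\mathcal R_1$ and $\mathcal R_2$ be the minimax risks over $\Theta_s$ for one-pass and two-pass estimators with $\mathbb E|K|\le s\log n$. Some budget is necessary, since cutting everywhere removes all constraints. Let $\mathcal R_{\rm off}$ be the minimax risk over all estimators.

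**Corollary 5.3** (Value of the backward pass). *Suppose $L/\log\log n\to\infty$. Then $\mathcal R_1\sim2\sigma^2sL$. If also $s\to\infty$ or $k+2$ divides $s$, then*

$$\mathcal R_2\sim\mathcal R_{\rm off}\sim\frac{\mathcal R_1}{k+2}.$$

Some condition on $s$ is needed. For $k=0$, the two theorems give $\mathcal R_2\sim\sigma^2sL$ for every $s$ in this range. With one jump, however, the offline risk has order $\sigma^2\log\log n$ (Gao et al., 2020).

PECAN also keeps the adaptivity that motivated AKORN.

**Proposition 5.4.** *For every $\theta\in\mathbb R^n$, both estimators satisfy*

$$\mathbb E\|\hat\theta-\theta\|^2\le C\log^2n\cdot\min_T\big\{\operatorname{dist}^2(\theta,F(T))+\sigma^2(|T|+1)\big\}.$$

*In particular, if $\theta_i=f(i/n)$ and $f^{(k)}$ has total variation $V$, the mean squared error for fixed $\sigma$ is $\tilde O(V^{2/(2k+3)}n^{-(2k+2)/(2k+3)}+n^{-1})$.*

## 6. Proof Sketches

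Complete proofs are in the appendices.

### 6.1. Proof Sketch of Theorem 5.1

A true knot may sit in any of about $n/s$ places. A parsimonious pass cannot react to it until the signal has departed from its old polynomial by an energy of about $2L$. That departure occupies a small part of its cell, so refitting recovers almost none of it.

### 6.2. Proof Sketch of Theorem 5.2

Each pass leaves an error of at most about $2L$ per group of nearby true knots, whatever the size of the group (Lemma C.4). A group of at least $k+2$ knots therefore already meets the target.

A smaller group cannot form an isolated bump, so each pass loses energy only while it waits to react. The forward pass cuts to the right of the group and the backward pass cuts to its left. The following theorem controls the cell between these cuts.

**Theorem 6.1** (Sandwich). *Let $f$ be a degree-$k$ spline on $\mathbb R$ with $j\le k+1$ simple knots and end pieces $p_-$ and $p_+$.*

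*(a) There is $\pi\in\mathcal P$ with $|f-\pi|\le|p_+-p_-|/2$ everywhere.*

*(b) If the knots are integers, then for every integer interval $I$,*

$$\|f-P_If\|_I^2\le\frac{j}{2k+2}\cdot\frac{\|f-p_-\|_I^2+\|f-p_+\|_I^2}{2}.$$

The two norms on the right are essentially the errors of the two passes. Since $2k+2\ge k+2$, small groups also meet the target. Lemma B.1 makes this precise for arbitrary configurations. Lemma C.3 shows that the noise captured by the fit is of lower order.

## 7. Conclusion and Future Work

Choosing knots in one online pass multiplies the minimax risk by $k+2$, and one reversed pass removes the whole first-order loss.

These results are asymptotic. We have not optimized $\kappa$ or run experiments, and the lower-order terms may dominate at practical sample sizes. We also do not claim that AKORN's own restart rule attains these constants. The exact two-pass constant remains open when $k\ge1$ and $s$ is fixed and not divisible by $k+2$. Uneven designs are also open, since Theorem 6.1(b) uses equal spacing.

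## References

- André-Obrecht, R. (1988). A new statistical approach for the automatic segmentation of continuous speech signals. *IEEE Trans. ASSP*.
- Baby, D., Garg, S., Yen, T.-C., Balakrishnan, S., Lipton, Z. & Wang, Y.-X. (2023). Online label shift: optimal dynamic regret meets practical algorithms. *NeurIPS*.
- Davies, P. L. & Kovac, A. (2001). Local extremes, runs, strings and multiresolution. *Ann. Statist.*
- de Boor, C. (2001). *A Practical Guide to Splines*. Springer.
- Donoho, D., Johnstone, I., Hoch, J. & Stern, A. (1992). Maximum entropy and the nearly black object. *JRSS B*.
- Dümbgen, L. & Spokoiny, V. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.*
- Frick, K., Munk, A. & Sieling, H. (2014). Multiscale change point inference. *JRSS B*.
- Gafni, T., Iyengar, G. & Zeevi, A. (2026). The cost of learning under multiple change points. arXiv:2602.11406.
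- Gao, C., Han, F. & Zhang, C.-H. (2020). On estimation of isotonic piecewise constant signals. *Ann. Statist.*
- Guntuboyina, A., Lieu, D., Chatterjee, S. & Sen, B. (2020). Adaptive risk bounds in univariate total variation denoising and trend filtering. *Ann. Statist.*
- Johnstone, I. (2019). *Gaussian Estimation: Sequence and Wavelet Models*. Book draft.
- Lai, T. L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Trans. Inf. Theory*.
- Lorden, G. (1971). Procedures for reacting to a change in distribution. *Ann. Math. Statist.*
- Madhow, S., Baby, D. & Wang, Y.-X. (2025). AKORN: Adaptive Knots generated Online for RegressioN splines. *ICML*.
- Merhav, N. (1993). On the minimum description length principle for sources with piecewise constant parameters. *IEEE Trans. Inf. Theory*.
- Rivera, C. & Walther, G. (2013). Optimal detection of a jump in the intensity of a Poisson process or in a density with likelihood ratio statistics. *Scand. J. Statist.*
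- Shen, Y., Han, Q. & Han, F. (2020). On a phase transition in general order spline regression. arXiv:2004.10922.

## A. Proof of the Sandwich Theorem

Square brackets denote divided differences. The first lemma counts sign changes using Laguerre's polar derivative.

**Lemma A.1.** *Let $x,x',z_1,\dots,z_m$ be distinct, and let $B(t)=(\cdot-t)_+^m[x,x',z_1,\dots,z_m]$. For $\eta>0$ and real $c_l$, the function*

$$\Psi(t)=B(t)+\eta+\sum_{l=1}^mc_l(z_l-t)^m$$

*vanishes on no interval and has at most $m$ sign changes.*

*Proof.* We use induction on $m$. If $m=0$, then $B\ge0$ and $\Psi>0$.

For $m\ge1$, put $z=z_m$ and $\Psi_1=\Psi+(z-t)\Psi'/m$. This operation sends $(\xi-t)_+^m$ to $(\xi-z)(\xi-t)_+^{m-1}$, and acts likewise on untruncated powers. Multiplying by $\xi-z$ removes the node $z$ from a divided difference. So, off finitely many points, $\Psi_1$ has the stated form with $m-1$ in place of $m$. In particular, $\Psi$ vanishes on no interval.

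Suppose $\Psi$ has at least $m+1$ sign changes. This persists under small changes of $\eta$ and the $c_l$. Since $B$ has compact support, $\Psi_1$ agrees with one polynomial for all large $|t|$. After perturbing, we may assume that this polynomial has degree exactly $m-1$ and that $\Psi(z)\ne0$.

The function $\psi(w)=w^m\Psi(z+1/w)$ extends to a locally Lipschitz function that is polynomial near 0. It satisfies

$$\psi'(w)=mw^{m-1}\Psi_1(z+1/w),\qquad\psi'(0)\ne0.$$

No sign change of $\Psi$ occurs at $z$, so $\psi$ has at least $m+1$ sign changes. Then $\psi'$ has at least $m$, none of them at 0. Hence $\Psi_1$ has at least $m$, contradicting the induction hypothesis. ∎

**Lemma A.2.** *Let $a$ be either a sum of at most $m+1$ signed point masses, or a bounded, compactly supported, piecewise continuous signed density with at most $m$ sign changes. Put*

$$u(x)=\int(x-t)_+^m\,a(dt),\qquad q(x)=\int(x-t)^m\,a(dt).$$

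*Then some polynomial $\pi$ of degree at most $m$ satisfies $|u-\pi|\le|q|/2$ on $\mathbb R$.*

*Proof.* For $m=0$, take $\pi=q/2$. Let $m\ge1$. The conclusion is preserved under pointwise limits of $(u,q)$, because the polynomials $\pi$ stay bounded. Replacing point masses by narrow boxes, we may therefore assume that $a$ is a density.

Write $a=\sum_{i=0}^m\alpha_ia_i$, where the $a_i$ are piecewise continuous probability densities on non-overlapping bounded intervals. Some $\alpha_i$ may be zero. We fix the $a_i$ and let $\alpha$ vary, and we use the following observation.

$(*)$ A continuous function that vanishes on no interval and is orthogonal to every $a_i$ has at least $m+1$ sign changes, one in each of these intervals.

By $(*)$, the $a_i$ are independent functionals on polynomials of degree at most $m$. So $\alpha\mapsto q$ is a bijection onto these polynomials, and $u$ depends linearly on $q$.

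*Real roots.* Suppose $q$ is monic with distinct real roots $z_1,\dots,z_m$. Then $\int a=1$ and $\int(z_l-t)^ma=0$ for each $l$.

Assume that $u[x,x',z_1,\dots,z_m]=\int Ba=-\eta<0$ for some $x,x'$. Then $a$ is orthogonal to the $m+1$ functions $B+\eta$ and $(z_l-t)^m$. The square matrix pairing these functions with the $a_i$ is singular, so a nontrivial combination of them is orthogonal to every $a_i$. This combination is either a nonzero polynomial of degree at most $m$, or a nonzero multiple of a function in Lemma A.1. Both cases contradict $(*)$.

Therefore $G(x)=u[x,z_1,\dots,z_m]$ is nondecreasing off the roots. Newton's formula gives $u=\pi_0+qG$ with $\deg\pi_0<m$. Since $u=0$ on the far left and $u=q$ on the far right, $G$ has limits 0 and 1. Thus $0\le G\le1$, and $\pi=\pi_0+q/2$ works.

*General $q$.* By scaling and taking limits, the conclusion holds for every real-rooted $q$ of degree at most $m$, including constants. In general, write $q=q_0\prod_l((x-\beta_l)^2+\gamma_l^2)$ with $q_0$ real-rooted. Expanding the product expresses $q$ as a sum of real-rooted polynomials whose absolute values add up to $|q|$. Add the corresponding polynomials $\pi$. ∎

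**Proof of Theorem 6.1.** Put $u=f-p_-=\sum a_\tau(x-\tau)_+^k$ and $q=p_+-p_-$. Part (a) is Lemma A.2 with $m=k$.

For (b), we may assume that $j\ge1$ and $I=\{0,\dots,N\}$ with $N\ge k+1$. Let $m=j-1$ and $d=k-m$, and let $\Delta$ be the forward difference. For $d\ge1$, the pair $(\Delta^du,\Delta^dq)$ has the form in Lemma A.2, with density

$$a(t)=\frac{k!}{m!}\sum_\tau a_\tau M_d(\tau-t).$$

Here $M_d$ is the density of a sum of $d$ independent uniform variables on $[0,1]$. This is a B-spline series on integer knots. Such a series has no more sign changes than its coefficient sequence (de Boor, 2001, Chapter XI), so it has at most $m$. For $d=0$, use the point masses themselves. In either case, Lemma A.2 gives $\pi\in\mathcal P$ with

$$|\Delta^d(u-\pi)|\le|\Delta^dq|/2.$$

Next consider the quadratic form associated with the Hahn polynomials:

$$\mathcal Q(v)=\sum_{x=0}^{N-d}w(x)(\Delta^dv(x))^2,\qquad w(x)=\prod_{l=1}^d(x+l)(N-d+l-x).$$

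The weight vanishes at the $d$ integers on either side of the range of summation. Hence the symmetric operator of $\mathcal Q$ acts on polynomials by $v\mapsto(-1)^d\Delta^d(w\Delta^dv)(x-d)$. It sends $x^i$ to $\mu_ix^i$ plus lower terms, where $\mu_i=(i+d)!/(i-d)!$ for $i\ge d$ and $\mu_i=0$ otherwise. It is therefore diagonal in the orthonormal polynomials of $I$, with nondecreasing eigenvalues $\mu_i$.

Writing $E=\|u-P_Iu\|_I^2$, we obtain

$$\mu_{k+1}E\le\mathcal Q(u-\pi)\le\tfrac14\mathcal Q(q)\le\tfrac14\mu_k\|q\|_I^2,\qquad\frac{\mu_k}{\mu_{k+1}}=\frac{j}{2k+2-j}.$$

Finally,

$$\|u\|_I^2+\|u-q\|_I^2=2\|u-q/2\|_I^2+\tfrac12\|q\|_I^2\ge2E+\frac{2(2k+2-j)}{j}E=\frac{4(k+1)}{j}E.\qquad∎$$

## B. Overlaying Two Partitions

This section is deterministic. Fix $\theta\in\Theta_s$, cut sets $K_f$ and $K_b$, and residuals $r_f\in\theta-F(K_f)$ and $r_b\in\theta-F(K_b)$. Put $K=K_f\cup K_b$.

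An *atom* is a cell of $K\cup T$ that has a true knot as an end. There are at most $2s$ atoms. For any interval $A$, write $U(A)=\|r_f\|_A^2$ and $V(A)=\|r_b\|_A^2$.

Let $M\ge M_0(k)$ and $R=M^2$. For an atom $A=(l,l']$, define

$$\omega(A)=\min\Big\{1,\frac{\#\{\tau\in T:\operatorname{dist}(\tau,A)\le R|A|\}}{k+2}\Big\}.$$

Call $A$ *f-free* if $[l-R|A|,l]$ meets $K_f\cup\{0\}$. Call it *b-free* if $[l',l'+R|A|]$ meets $K_b\cup\{n\}$. Set

$$\Phi=\sum_{A\text{ f-free}}U(A)+\sum_{A\text{ b-free}}V(A),\qquad S=\|r_f\|^2+\|r_b\|^2.$$

**Lemma B.1.**

$$\operatorname{dist}^2(\theta,F(K))\le\sum_A\omega(A)\frac{U(A)+V(A)}2+C\Phi+CM^{-1/2}S.$$

*Proof.* Only cells $I$ of $K$ with a true knot inside contribute to the left side, and we consider only these. Each is a union of atoms.

Call an atom $A\subset I$ *small* if $|I|>M|A|/2$. Call it *thin* if it is small and at most $k+1$ true knots lie within distance $M|A|$ of it. Let $j(I)$ count the true knots within distance $M|I|$ of $I$, and call $I$ *light* if $j(I)\le k+1$.

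For a thin atom or light cell $Y=(l,l']$, put $\rho=\lfloor M|Y|/8\rfloor$ and $\mathcal N(Y)=(l-\rho,l'+\rho]\cap(0,n]$. These neighborhoods have two properties.

- *Bounded overlap.* Among thin atoms whose neighborhoods contain a given point, let $Y$ be the longest. All of them lie within distance $M|Y|$ of $Y$, and each has a true knot as an end. So there are at most $2(k+1)$. The same argument applies to light cells.
- *Flanks.* Suppose $\mathcal N(Y)$ is not truncated. Then $(l-\rho,l]$ and $(l',l'+\rho]$ contain intervals $J_-$ and $J_+$ with no true knot inside and with length at least $\rho/(k+2)\ge k+1$. At most $k+1$ true knots lie between them.

**Step 1: thin atoms are negligible.** We show that

$$\sum_{A\text{ thin}}(U(A)+V(A))\le C\Phi+CS/M.\tag{1}$$

Let $A=(l,l']\subset I$ be thin. Since $A$ is small, $I$ contains $(l-\rho,l']$ or $(l,l'+\rho]$. The difference $r_f-r_b$ is a polynomial on $I$, so (P1) gives

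$$\|r_f-r_b\|_A^2\le(C/M)\|r_f-r_b\|^2_{\mathcal N(A)}.$$

It therefore suffices to bound $\min\{U(A),V(A)\}$. If $A$ is f-free or b-free, this minimum is at most a term of $\Phi$.

Otherwise $\mathcal N(A)$ is not truncated. It lies in one backward cell if $I\supset(l-\rho,l']$, and in one forward cell if $I\supset(l,l'+\rho]$. So one of the residuals, say $r$, is a spline with at most $k+1$ knots on $\mathcal N(A)$.

Let $p_\pm$ be the pieces of $r$ on $J_\pm$, and let $\beta=\|r\|^2_{\mathcal N(A)}/\rho$. By (P2), $p_\pm^2\le C\beta$ on $\mathcal N(A)$. Theorem 6.1(a) gives $\pi\in\mathcal P$ with $(r-\pi)^2\le C\beta$ on the convex hull of $J_-\cup J_+$. Thus $\pi^2\le C\beta$ on $J_-$, and by (P2) on all of $\mathcal N(A)$. It follows that

$$\|r\|_A^2\le C\beta|A|\le(C/M)\|r\|^2_{\mathcal N(A)}.$$

Bounded overlap now gives (1).

**Step 2: the error of a cell.** Let $E(I)=\|\theta-P_I\theta\|_I^2$ and $\omega_I=\min\{1,j(I)/(k+2)\}$. We always have $E(I)\le\min\{U(I),V(I)\}$. If $I$ is not light, this gives

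$$E(I)\le\omega_I\frac{U(I)+V(I)}2.\tag{2}$$

Now let $I=(l,l']$ be light. Its small atoms are thin, and its other atoms satisfy $R|A|\ge(M+1)|I|$. If $[l-M|I|,l]$ meets $K_f\cup\{0\}$, every atom of $I$ is therefore thin or f-free. By (1), these cells contribute at most $C\Phi+CS/M$ in total. The same holds for cells where $[l',l'+M|I|]$ meets $K_b\cup\{n\}$.

For each remaining light cell, $J_-$ lies in the same forward cell as $I$, and $J_+$ lies in the same backward cell. Let $p_\pm$ now be the pieces of $\theta$ on $J_\pm$. On that forward cell, $r_f-(\theta-p_-)$ is a polynomial, and it equals $r_f$ on $J_-$. By (P2), its squared norm on $I$ is at most $(C/M)\|r_f\|^2_{\mathcal N(I)}$. Hence

$$\|\theta-p_-\|_I^2\le U(I)+CM^{-1/2}\|r_f\|^2_{\mathcal N(I)}.$$

The same bound holds for $p_+$, $V$ and $r_b$. Since $j(I)/(2k+2)\le\omega_I$, Theorem 6.1(b) gives (2) up to these error terms. By bounded overlap, they sum to at most $CM^{-1/2}S$.

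**Step 3: from cells to atoms.** Let $A\subset I$ be an atom that is not thin. If $A$ is small, then $\omega(A)=1$. If not, then $R|A|\ge(M+1)|I|$. In both cases $\omega(A)\ge\omega_I$. Sum (2) over cells, and use (1) for the thin atoms. ∎

## C. Proofs for a Single Pass

This section uses only that $\theta\in F(T)$, so its results apply to the backward pass by reflection.

Every interval $A$ contains a window $W(A)$ that omits at most $4|A|/h$ of its points. Indeed, take $A$ itself if $|A|\le h$. Otherwise round the ends of $A$ inward to multiples of a power of two in $[|A|/h,2|A|/h)$. By (P1),

$$\|p\|_A^2\le(1+C/h)\|p\|_{W(A)}^2\qquad(p\in\mathcal P).\tag{3}$$

### C.1. The Noise

Let $\mathcal G$ be the event that $\|P_I\epsilon\|^2\le C_0h$ for all intervals $I$. For a suitable $C_0$, a union bound gives $\Pr(\mathcal G^c)\le n^{-6}$.

Let $\Lambda(a)$ be the maximum of $\|P_I\epsilon\|^2$ over intervals having $a$ as an end. For $I=(a,a+N]$ with $2^{i-1}<N\le2^i$, norm equivalence gives

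$$\|P_I\epsilon\|\le C\max_{0\le l\le k}2^{-i(l+1/2)}\Big|\sum_{j\le N}j^l\epsilon_{a+j}\Big|.$$

Apply Lévy's maximal inequality in $N$, and take a union bound over $i$, $l$ and the two sides of $a$. This yields

$$\Pr\{\Lambda(a)>C(\log h+x)\}\le e^{-x}.\tag{4}$$

Put $\lambda_0=\kappa_0\log h$. Call $a$ *noisy* if $\|P_{(a,v]}\epsilon\|^2>\lambda_0$ for some $v$, or if $\epsilon$ violates some chain from $a$ at level $\lambda_0$. This event depends only on $\epsilon_{a+1},\dots,\epsilon_n$.

**Lemma C.1.** *For large $\kappa_0=\kappa_0(k)$, each $a$ is noisy with probability at most $h^{-6}$.*

*Proof.* The first condition is covered by (4). For the second, the window statistics of a chain are independent chi-squares with at most $k+1$ degrees of freedom. Apply Chernoff's bound with parameter $(1-1/h)/2$, and use $n^{1/h}\le2$. A given chain is then violated with probability at most

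$$\prod_j\frac{2h^{(k+1)/2}e^{-\lambda_0/4}}{1+g_j/|W_j|}.$$

Given the previous window, the sum of $(1+g/|W|)^{-1}$ over the next window is at most $Ch^4$. Indeed, there are $O(h^2)$ choices of $(i,v-u)$, and each contributes $O(h\log n)$. Summing over all chains gives a geometric series whose first term and ratio are $Ch^{4+(k+1)/2-\kappa_0/4}$. ∎

### C.2. Number and Location of Alarms

**Lemma C.2.** *Let $\kappa/\kappa_0$ be large, and let $\theta\in\mathbb R^n$ be arbitrary. Suppose $a$ is not noisy and $\|\theta-q\|^2_{(a,t]}\le1/h$ for some $q\in\mathcal P$. Then a run started at $a$ raises no alarm at $t$.*

*Proof.* Let $N=t-a$. If $N\le k+1$, the residual is zero. Otherwise the latest refresh $v$ satisfies $v-a\ge\max\{k+1,N/2\}$. To see this, take a power of two in $(N/4,N/2]$ and note that its last multiple up to $t$ is a refresh time.

Write $y-p=\epsilon+(\theta-q)-\pi$, where $\pi$ is the least-squares polynomial of $\epsilon+\theta-q$ on $(a,v]$. For a window $W\subset(a,t]$, (P2) and the assumption on $a$ give

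$$\|\pi\|_W^2\le C\lambda_0|W|/N,\qquad\|P_W\epsilon\|^2\le2\log(N/|W|)+2+\lambda_0.$$

Expanding the square gives $\|P_W(y-p)\|^2\le\|P_W\epsilon\|^2+C\lambda_0$. So no chain is violated once $\lambda\ge(C+1)\lambda_0$. ∎

Let $N_{\rm al}$ count the alarms, and let $N_{\rm no}$ count the runs with a noisy start. Whether $a$ is a start depends only on $y_1,\dots,y_a$, so

$$\mathbb EN_{\rm no}\le h^{-6}(\mathbb EN_{\rm al}+1).\tag{5}$$

By Lemma C.2, a run that ends in an alarm has a noisy start or a true knot inside. Hence $N_{\rm al}\le s+N_{\rm no}$. This gives $\mathbb EN_{\rm al}\le2s$ and $\mathbb E|K_f|\le4s$.

**Lemma C.3** (Variance). *For $K=K_f$ and for $K=K_f\cup K_b$, we have $\mathbb E\|P_{F(K)}\epsilon\|^2\le Cs\log h$.*

*Proof.* Define the deterministic set

$$\mathcal A=\{t:\ 2^i\text{ divides }t\text{ and }\operatorname{dist}(t,T)\le h^32^i\text{ for some }0\le i\le h\}.$$

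It contains $T$ and has at most $Csh^4$ points. Call a window $W$ *near* if its right end is within $h^2|W|$ of $T$. The right end of a near window belongs to $\mathcal A$.

*Claim.* On $\mathcal G$, suppose a run $(a,t]$ has a true knot inside and raises an alarm at $t\notin\mathcal A$. Then a noisy point of $\mathcal A$ lies inside the run.

The time $t$ is not a refresh time, since it would then belong to $\mathcal A$. So $p$ is the polynomial that passed every test at time $t-1$. The violated chain must therefore end at $t$, and its last window is not near.

Let $\tau$ be the last true knot before $t$. Take the longest suffix of the chain whose windows lie in $(\tau,t]$ and are not near. It is nonempty. The remaining prefix is not violated, so the suffix is violated as a chain from the end of the prefix, or from $a$ if the prefix is empty.

Let $a'$ be the larger of that starting point and $\tau$. If $a'>\tau$, the last prefix window is near, either by maximality or because $\tau$ is inside it. Thus $a'\in\mathcal A$. The suffix is still violated as a chain from $a'$, since its first gap can only shrink.

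On $(\tau,t]$, the function $\theta-p$ is a polynomial. Apply (3), a one-window test at time $t-1$, and $\mathcal G$. This gives $\|\theta-p\|^2_{(\tau,t-1]}\le Ch$. Each suffix window has $|W|<(t-\tau)/h^2$, so (P2) gives $\|\theta-p\|_W^2\le C/h$. On $\mathcal G$ it follows that $\|P_W(y-p)\|^2\le\|P_W\epsilon\|^2+C$. Since $\lambda\ge\lambda_0+C$, the point $a'$ is noisy. This proves the claim.

Runs are disjoint. So on $\mathcal G$, the number of alarms outside $\mathcal A$ is at most $N_{\rm no}$ plus the number of noisy points of $\mathcal A$. This has expectation at most $Cs/h^2$.

Now $\|P_{F(K)}\epsilon\|^2\le\Lambda(0)+\sum_{c\in K}\Lambda(c)$, and an alarm at $t$ contributes $\Lambda(t-1)+\Lambda(t)$. On $\mathcal G$, each alarm outside $\mathcal A$ contributes at most $2C_0h$. The alarms in $\mathcal A$ contribute at most

$$2\lambda N_{\rm al}+\sum_{t\in\mathcal A}\big[(\Lambda(t-1)-\lambda)_++(\Lambda(t)-\lambda)_+\big].$$

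By (4), this has expectation at most $Cs\log h$. The backward alarms are treated in the same way. Finally, $\mathbb E\|\epsilon\|^2\mathbf 1_{\mathcal G^c}\le C$. ∎

### C.3. The Residual

On each forward cell with a true knot inside, put $r_f=\theta-p$, where $p$ is the polynomial held at the last point of the cell. Then $y-p$ violates no chain that starts from the left end of the cell and stays within it. Put $r_f=0$ on all other cells.

Define atoms and f-free atoms as in Appendix B, with $M=h^2$ and $R=h^4$, for either $K=K_f$ or $K=K_f\cup K_b$. For $X\subset T$, let $\mathcal B(X)$ be the set of atoms with $\operatorname{dist}(A,X)\le R|A|$.

**Lemma C.4** (Bias). *For every fixed $X\subset T$,*

$$\mathbb E\sum_{A\in\mathcal B(X)}U(A)\le2|X|L+Cs\Gamma,\qquad\mathbb E\sum_{A\text{ f-free}}U(A)\le Cs\log h.$$

*Proof.* Let $Z=\sum_A\|P_{W(A)}\epsilon\|^2$, summed over all atoms. Each $W(A)$ lies within its own length of $T$, and only $Csh^3$ windows have this property. So $Z$ is at most $2s\lambda$ plus the sum of $(\|P_W\epsilon\|^2-\lambda)_+$ over this deterministic family. Hence $\mathbb EZ\le Cs\log h$.

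Take any atoms $A_1,A_2,\dots$ with left ends $l_1<l_2<\cdots$, and put $l_0=0$. Let $\gamma_j$ be the smaller of $l_j-l_{j-1}$ and the distance from $l_j$ to the left end of the forward cell containing $A_j$.

Within each forward cell, the windows $W(A_j)$ form a chain with $1+g_j/|W(A_j)|\le3(1+\gamma_j/|A_j|)$. The residual $r_f$ is a polynomial on each atom. So (3) and the triangle inequality give

$$\sum_jU(A_j)\le\Big(1+\frac Ch\Big)\Big[\Big(2\sum_j\log\Big(1+\frac{\gamma_j}{|A_j|}\Big)+Cs\log h\Big)^{1/2}+Z^{1/2}\Big]^2.\tag{6}$$

For f-free atoms, $\gamma_j\le R|A_j|$. This proves the second bound.

For the first bound, assign each atom of $\mathcal B(X)$ to the point $x\in X$ nearest its left end, breaking ties to the left. Then $|l_j-x|\le(R+1)|A_j|$, and the atoms assigned to $x$ are consecutive in $\mathcal B(X)$.

Put $D_j=1+(x-l_j)_+$, which is nonincreasing in $j$. If $A_j$ is assigned to $x$, then $\gamma_j\le(R+1)|A_j|+D_{j-1}$ and $D_j\le(R+2)|A_j|$. Therefore

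$$1+\gamma_j/|A_j|\le2(R+2)\,D_{j-1}/D_j.$$

The ratios telescope. Apart from $\log(2R+4)$ per atom, the group assigned to $x$ contributes at most $\log(1+(x-l)_+)$. Here $l$ is the left end of the atom preceding the group, or 0 for the first group.

Let $x_1<x_2<\cdots$ be the points that receive atoms, and set $x_0=x_{-1}=0$. For the group of $x_i$, nearest-point assignment gives $l\ge x_{i-2}$. So the arguments of these logarithms sum to at most $3n$. By concavity,

$$\sum_j\log(1+\gamma_j/|A_j|)\le|X|\log(3n/|X|)+Cs\log h\le|X|L+Cs\log h.$$

Insert this in (6) and take expectations, using $L\le h$. ∎

## D. Proofs of the Upper Bounds

### D.1. Proof of Theorem 5.2

The bounds on the number of cuts were proved after (5). For any $K$,

$$\|P_{F(K)}y-\theta\|^2=\operatorname{dist}^2(\theta,F(K))+\|P_{F(K)}\epsilon\|^2.$$

Lemma C.3 handles the second term.

For $K=K_f$, the residual $r_f$ is supported on atoms, all of which belong to $\mathcal B(T)$. Lemma C.4 gives

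$$\mathbb E\|r_f\|^2\le2sL+Cs\Gamma.\tag{7}$$

This proves the one-pass bound.

For $K=K_f\cup K_b$, define $r_b$ by reflection and apply Lemma B.1 with $M=h^2$. By Lemma C.4 and (7), its last two terms have expectation at most $Cs\log h$.

List $T$ in increasing order, and divide it into sets $X_1,\dots,X_{k+2}$ according to the index modulo $k+2$. The true knots within distance $R|A|$ of an atom $A$ are consecutive. So $A$ belongs to exactly $(k+2)\,\omega(A)$ of the families $\mathcal B(X_c)$. Therefore

$$\mathbb E\sum_A\omega(A)U(A)=\frac1{k+2}\sum_{c=1}^{k+2}\mathbb E\sum_{A\in\mathcal B(X_c)}U(A)\le\frac{2sL}{k+2}+Cs\Gamma.$$

The same bound holds for $V$. ∎

### D.2. Proof of Proposition 5.4

Fix $T$ and $g\in F(T)$, and put $\delta=\theta-g$. By Lemma C.2, every run that ends in an alarm has a noisy start, has a point of $T$ inside, or carries more than $1/h$ of $\|\delta\|^2$. With (5), this gives

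$$\mathbb E|K|\le C(|T|+1+h\|\delta\|^2).$$

On $\mathcal G$, the variance term is at most $C_0h(|K|+1)$. For the bias, split each non-singleton forward cell at $T$, and let $p$ be the polynomial held at its last point. On each piece $A$, (3) and a one-window test give $\|g-p\|_A^2\le C(h+\|\delta\|_A^2)$. So on $\mathcal G$ the loss is at most $C\|\delta\|^2+Ch(|T|+|K|+1)$.

Off $\mathcal G$, the tests on singleton windows bound the loss by $C(nh+\|\epsilon\|^2)$. This contributes $O(1)$ in expectation, which proves the oracle inequality.

For the total variation bound, divide $[0,1]$ into $O(m)$ intervals of length at most $1/m$, inside each of which $f^{(k)}$ varies by at most $V/m$. Taylor approximation gives $\|\delta\|^2\le CnV^2m^{-2k-2}$ with $|T|=O(m)$. Optimize over $m$. ∎

## E. Proofs of the Lower Bounds

### E.1. Proof of Theorem 5.1

Fix $\eta\in(0,1)$ and a large integer $H$, and put $\mu^2=2(1-\eta)L'$.

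*One pass.* Form $s$ consecutive blocks, each made of $N=\lfloor n/(s\ell)\rfloor$ slots of length $\ell=(H^2+H+1)D$. For the slot $(c,c+\ell]$, define

$$J=(c,c+\ell-D],\qquad u(x)=\alpha(x-c-H^2D)_+^k,$$

where $\alpha$ makes the norm of $u$ on the slot equal to $\mu$. By (P1), $\|u\|_J^2\ge(1-C/H)\mu^2$. Also, $u$ is supported on a fraction $1/(H+1)$ of $J$, so (P1) and Cauchy–Schwarz give $\|P_Ju\|^2\le C\mu^2/H$. Hence

$$\|u-P_Ju\|_J^2\ge(1-C/H)\mu^2.\tag{8}$$

Draw $\theta\in\Theta_s$ as a sum of independent contributions from the blocks. Each block contributes zero with probability $\eta$. Otherwise it contributes the function $u$ of a uniformly chosen slot. Let $\Pr_{b,0}$ and $\Pr_{b,i}$ be the laws conditional on block $b$ choosing zero and slot $i$, respectively.

Let $E_{b,i}$ be the event that a cut lies inside the interval $J$ of that slot. The budget implies

$$\eta\sum_{b,i}\Pr\nolimits_{b,0}(E_{b,i})\le sB.$$

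The event $E_{b,i}$ depends only on the data up to the end of the slot. Condition on the choices of the other blocks. Under $\Pr_{b,i}$, the likelihood ratio of these data against $\Pr_{b,0}$ is $\exp(\mu^2/2+\mu\xi)$, where $\xi$ is standard normal. Splitting according to whether $\xi\le\sqrt\mu$ gives

$$\frac1{sN}\sum_{b,i}\Pr\nolimits_{b,i}(E_{b,i})\le e^{\mu^2/2+\mu^{3/2}}\frac{B}{\eta N}+e^{-\mu/2}.$$

The right side tends to zero, because $N/B\asymp e^{L'}$.

When slot $i$ is chosen and $E_{b,i}$ fails, both $\hat\theta$ and $\theta-u$ are polynomials on $J$. By (8), the Bayes risk is at least $s(1-\eta)(1-o(1))(1-C/H)\mu^2$. Let $H\to\infty$ and $\eta\to0$.

*Two passes, $k=0$.* Use slots of length $2(H+1)D$, and leave one spare point at each end of each block. Every block contains one step of height $\alpha$, where $\alpha^2(H+1)D=\mu^2$. With probability $\eta/2$ the step precedes all the slots of the block, and with probability $\eta/2$ it follows them all. Otherwise it sits at the midpoint of a uniformly chosen slot. This choice does not affect the signal outside the block.

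Let $J$ be the middle $2HD$ points of the chosen slot. Apply the preceding argument to $K_f$, comparing with the rightmost position of the step. Apply it to $K_b$, comparing with the leftmost position. With probability tending to one, on average over blocks and slots, neither pass cuts inside $J$. The loss on $J$ is then at least

$$\alpha^2HD/2=\mu^2H/(2H+2).$$

Sum over blocks and take the same limits. ∎

### E.2. Proof of Corollary 5.3

Theorems 5.1 and 5.2, with $B=\log n$ and $D=1$, give $\mathcal R_1\sim2sL$. They also give $\mathcal R_{\rm off}\le\mathcal R_2\le(2+o(1))sL/(k+2)$.

For the converse, divide $\{1,\dots,n-1\}$ into $N=\lfloor(n-1)/(k+2)\rfloor$ groups of $k+2$ consecutive integers, discarding any remainder. The B-splines on these groups have nonzero evaluation vectors with disjoint supports. Any combination of $m=\lfloor s/(k+2)\rfloor$ of them belongs to $\Theta_s$.

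So the problem contains that of estimating an $m$-sparse Gaussian mean in $\mathbb R^N$. For $m\ge1$ and $m/N\to0$, the minimax risk of that problem is $(2+o(1))\,m\log(N/m)$ (Donoho et al., 1992; Johnstone, 2019, Chapter 8). Under either condition on $s$, this equals $(2+o(1))sL/(k+2)$. ∎
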